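\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ct}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathbf d}
\newcommand{\UU}{\mathbb U}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Converse Lyapunov theorems without growth or continuity]{Converse Lyapunov theorems for control systems without growth or continuity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control systems with a closed, possibly unbounded control set and a closed target with compact boundary. The dynamics are only Borel measurable and locally bounded off the target, and solutions are taken in the sense of Krasovskii. We prove that a semiconcave control Lyapunov function exists if and only if the system is sample stabilizable up to arbitrarily small neighborhoods of the target. Both properties are equivalent to global asymptotic controllability by a strategy which succeeds along all solutions, and to a geometric condition on the sign of the Hamiltonian. When solutions are unique in forward time, ordinary global asymptotic controllability is equivalent to them as well. As an application, a system and a continuous impulsive extension of it are simultaneously stabilizable. Examples show that neither the uniqueness assumption nor the compactness of the boundary can be omitted.
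\end{abstract}

\maketitle

\section{Introduction}

This paper characterizes the existence of a control Lyapunov function (CLF) for the system
\begin{equation}\label{E}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U.
\end{equation}
The control set $U\subseteq\R^m$ is nonempty and closed. The target $\Ct\subsetneq\R^n$ is nonempty and closed, with compact boundary, and $f$ is defined on $\Omega\times U$, where $\Omega:=\R^n\setminus\Ct$. Both the controls and the velocities may become unbounded near $\Ct$.

\medskip
Sontag \cite{S83} proved that global asymptotic controllability (GAC) yields a continuous CLF. Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS} deduced from this a feedback which stabilizes in the sample-and-hold sense. Lipschitz and semiconcave CLFs were then obtained in \cite{CLRS,R00,R02,KT04}. The result closest to ours is due to Lai and Motta \cite{LM}, who allow controls that blow up at the target. They assume that $U$ is a cone and that $f$ has a growth rate $\nu(|u|)$ for which $f/(1+\nu(|u|))$ extends to a compactification of $U$. If this \emph{impulsive extension} $F$ is continuous, and locally Lipschitz in $x\in\R^n$ uniformly in the control, their main theorem states that GAC, sample stabilizability and the existence of a CLF, for $f$ or for $F$, are all equivalent.

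All these converse theorems require Lipschitz continuity in the state, as does the more recent one with a cost in \cite{LM23}. For merely continuous dynamics it is known that a semiconcave CLF is \emph{sufficient} for stabilizability, under boundedness and uniform continuity assumptions \cite{LM18}. To our knowledge, necessity without a Lipschitz condition has been proved only in results of the type \cite{Ku,CLS,TP}. There all solutions of a given equation or inclusion converge, and no control has to be chosen.

\medskip
We remove both the growth and the regularity assumptions. Our standing hypothesis is:

\smallskip
\noindent{\bf (H0)} \emph{$f:\Omega\times U\to\R^n$ is Borel measurable and bounded on compact sets.}
\smallskip

\noindent Solutions are meant in the sense of Krasovskii, so they are the usual ones when $f$ is continuous in $x$. Under {\bf (H0)}, Theorem \ref{main} shows the equivalence of
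\begin{itemize}
\item \emph{strong GAC}, that is, controllability by a strategy which succeeds whichever solution occurs;
\item sample stabilizability;
\item the existence of a locally Lipschitz CLF;
\item the existence of a semiconcave CLF with exponential decrease;
\item the absence of certain closed sets, which we call \emph{traps}.
\end{itemize}
Ordinary GAC joins this list under the hypothesis of forward uniqueness:

\smallskip
\noindent{\bf (Hu)} \emph{two solutions on $[0,T]$ with the same initial point and the same control $u\in L^\infty([0,T],U)$ coincide.}
\smallskip

\noindent Traps depend only on the sign of the Hamiltonian. Hence the equivalence between a system and its impulsive extension holds as soon as $F$ is continuous (Corollary \ref{Cimp}).

One definition differs from that of \cite{LM}. When the sampling time is fixed, we require the stability estimate until the trajectory reaches the prescribed neighborhood of $\Ct$. In \cite{LM} (we refer to the arXiv version) it is required for all times. This change is necessary: Section \ref{Ex3} gives a polynomial GAC system which meets all the assumptions of \cite{LM} and is not stabilizable in the latter sense. We do obtain estimates for all times when the sampling time may depend on the state, and also for a fixed sampling time when $f$ is bounded near $\Ct$.

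\medskip
The classical proofs build a value function and then regularize it. Without uniqueness, a continuous Lyapunov function may exist although no Lipschitz one does (Section \ref{Ex1}), so we argue differently. We enlarge a neighborhood of the target by adding balls one at a time, each with a constant control. What is never covered turns out to be a trap. If there are no traps, the CLF is a minimum of explicit functions attached to the balls.

Several ingredients have earlier sources. Ordered families of domains with constant controls are the patchy feedbacks of Ancona and Bressan \cite{AB99}, who use domains bounded by spheres in \cite{AB07}. Lyapunov functions made of smooth pieces were constructed for regular systems in \cite{R05,GPT}. Testing invariance with a touching ball goes back to Bony \cite{Bo}. The dichotomy between a winning feedback and a set that cannot be left, and the aiming argument of Lemma \ref{Lviab}, are in the spirit of Krasovskii and Subbotin \cite{KS}. The decomposition of $\Omega$ into strips is as in \cite{S83,LM}.

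\medskip
Section \ref{s2} contains the notions of controllability and stabilizability and shows that they exclude traps. Section \ref{s3} constructs the Lyapunov function and the feedback. The converse theorem and its consequences are in Section \ref{s4}, and four counterexamples are in Section \ref{s5}.

\subsection{Notations}
We write $B_r(A)$ for the closed $r$-neighborhood of a set or a point $A$, and $a^+:=\max\{a,0\}$. We set $\dd(x):=\operatorname{dist}(x,\Ct)$ and, for $r,R>0$,
\[
\Omega_R:=\{x:\ 0<\dd(x)<R\},\qquad \Omega_{r,R}:=\{x:\ r\le \dd(x)\le R\}.
\]
The sets $\Omega_{r,R}$ are compact, because $\partial\Ct$ is. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,+\infty)$. A continuous function $\beta$ belongs to $\KL$ if $\beta(\cdot,t)\in\Kinf$ for each $t\ge0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r>0$.

We use $\partial_PW$, $\partial_LW$ for the proximal and limiting subdifferentials, and $N^P_S$, $N^L_S$ for the proximal and limiting normal cones to a locally closed set $S$. We need the following facts, see \cite[Chapter 1]{CLSW}.
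\begin{itemize}
\item[(N1)] $p\in N_S^P(x)$ if and only if $x$ is a point of $S$ nearest to $x+tp$ for some $t>0$. For all smaller $t>0$ it is then the only nearest point.
\item[(N2)] If a locally Lipschitz function $W$ attains its minimum over $S$ at $x$, there is $p\in\partial_LW(x)$ with $-p\in N^L_S(x)$.
\end{itemize}

\section{Asymptotic controllability, sample stabilizability and traps}\label{s2}

Hypothesis {\bf (H0)} is in force from now on. Define
\begin{gather*}
\F(x,u):=\bigcap_{\eps>0}\overline{\operatorname{co}}\,f(B_\eps(x)\cap\Omega,u),\\
h(x,p,u):=\max_{v\in\F(x,u)}\langle p,v\rangle=\lim_{\eps\to0^+}\sup_{y\in B_\eps(x)}\langle p,f(y,u)\rangle,\\
H(x,p)=H_f(x,p):=\inf_{u\in U}h(x,p,u).
\end{gather*}
For each $u$, the map $\F(\cdot,u)$ is upper semicontinuous with nonempty compact convex values. Thus $h(\cdot,\cdot,u)$ and the \emph{Hamiltonian} $H$ are upper semicontinuous, and they are positively homogeneous in $p$.

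A \emph{solution} for a control $u\in L^\infty_{loc}$ is a locally absolutely continuous arc in $\Omega$ with $\dot x(t)\in\F(x(t),u(t))$ a.e. If $f$ is continuous in $x$, then $\F=\{f\}$ and $H(x,p)=\inf_{u}\langle p,f(x,u)\rangle$.

\subsection{Concepts of controllability and stabilizability}
A pair $(x,u)$ formed by a control $u\in L^\infty_{loc}([0,T_x),U)$ and a solution $x$ on $[0,T_x)$ is \emph{admissible} if either $T_x=+\infty$ or $\dd(x(t))\to0$ as $t\to T_x^-$.

\begin{definition}[GAC]
System \eqref{E} is \emph{GAC to $\Ct$} if there is $\beta\in\KL$ such that from each point of $\Omega$ there starts an admissible pair with
\begin{equation}\label{KL}
\dd(x(t))\le\beta(\dd(x(0)),t)\qquad\forall t\in[0,T_x).
\end{equation}
\end{definition}

When solutions are not unique, this definition lets the controller choose the solution as well as the control. The next one does not.

A \emph{strategy} assigns to each continuous path $x:[0,t]\to\Omega$, $t\ge0$, a finite time $t'>t$ and a control in $L^\infty([t,t'],U)$. Its \emph{outcomes} are built recursively from $t_0=0$ and any initial point. The strategy applied to $x|_{[0,t_k]}$ gives $t_{k+1}$ and a control, and $x$ is continued by any maximal solution for this control. If that solution is not defined on all of $[t_k,t_{k+1}]$, the outcome ends with it. If this never happens, the outcome is defined on $[0,\lim_k t_k)$.

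\begin{definition}[Strong GAC]
System \eqref{E} is \emph{strongly GAC to $\Ct$} if there are $\beta\in\KL$ and a strategy all of whose outcomes are admissible and satisfy \eqref{KL}.
\end{definition}

\begin{proposition}\label{Puniq}
Strong GAC implies GAC. Under {\bf (Hu)} the converse holds. In both cases $\beta$ is unchanged.
\end{proposition}

\begin{proof}
Local solutions always exist (take $S=O=\Omega$ in Lemma \ref{Lviab} below). So every strategy has an outcome from each point, which gives the first claim. For the second, select for each $z\in\Omega$ an admissible pair $(x,u)$ from $z$ satisfying \eqref{KL}, and times $0=t_0<t_1<\dots$ tending to $T_x$. To paths on $[0,t_k]$ starting at $z$ assign $u|_{[t_k,t_{k+1}]}$, and define the strategy arbitrarily on other paths. By {\bf (Hu)}, the only outcome from $z$ is $(x,u)$.
\end{proof}

A \emph{partition} is a sequence $\pi=(t_k)$ increasing strictly from $t_0=0$ to $+\infty$, and its diameter is $\sup_k(t_{k+1}-t_k)$. Given a feedback $K:\Omega\to U$, a \emph{$\pi$-sampling trajectory} is a maximal solution $x:[0,T_x)\to\Omega$ whose control equals $K(x(t_k))$ on $[t_k,t_{k+1})$.

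\begin{definition}[Sample stabilizability]\label{Dss}
System \eqref{E} is \emph{sample stabilizable to $\Ct$} if there are a locally bounded feedback $K$ and $\beta\in\KL$ with the following property. For all $0<r<R$ there is $\delta_0>0$ such that every $\pi$-sampling trajectory with $\operatorname{diam}\pi\le\delta_0$ and $\dd(x(0))\le R$ satisfies
\begin{equation}\label{SS}
\dd(x(t))\le\beta(\dd(x(0)),t)\quad\text{whenever }\dd(x(\cdot))>r\text{ on }[0,t].
\end{equation}
It is \emph{persistently} sample stabilizable if these trajectories are moreover admissible and satisfy
\begin{equation}\label{PSS}
\dd(x(t))\le\max\{\beta(\dd(x(0)),t),r\}\qquad\forall t\in[0,T_x).
\end{equation}
\end{definition}

By \eqref{SS}, a sampling trajectory stays in a compact subset of $\Omega$ as long as $\dd>r$. It therefore reaches $B_r(\Ct)$, within a time depending only on $R$ and $r$. The persistent notion is the one used in \cite{LM}.

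\subsection{Traps}

\begin{definition}[Trap]
Let $O\subseteq\Omega$ be open. A relatively closed set $S\subseteq O$ is \emph{retaining in $O$} if
\begin{equation}\label{ret}
H(x,-p)\ge0\qquad\forall x\in S,\ \forall p\in N^P_S(x).
\end{equation}
It is a \emph{trap in $O$} if in addition $\inf_S\dd>0$.

System \eqref{E} is \emph{trap-free}, with \emph{gain} $\alpha\in\Kinf$, if for every $R>0$ one has $\alpha(R)>R$ and no trap in $\Omega_{\alpha(R)}$ contains a point $z$ with $\dd(z)\le R$.
\end{definition}

Condition \eqref{ret} means that for every $u\in U$ some $v\in\F(x,u)$ has $\langle p,v\rangle\le0$. Since $H$ is upper semicontinuous, \eqref{ret} extends to all $p\in N^L_S(x)$.

The next lemma says that no control can force the state out of a retaining set. It is a version of the viability theorem, proved by proximal aiming as in \cite[Chapter 4]{CLSW}.

\begin{lemma}\label{Lviab}
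Let $S$ be retaining in $O$, $z\in S$ and $u\in L^\infty([a,b],U)$. There are $b'\in(a,b]$ and a solution $x:[a,b')\to S$ with $x(a)=z$ such that the following holds: if the range of $x$ lies in a compact subset of $O$, then $b'=b$ and $x$ extends to a solution $[a,b]\to S$.
\end{lemma}

\begin{proof}
It suffices to find an $S$-valued solution on a short interval. Indeed, we can then take a maximal $S$-valued solution. If it stays in a compact subset of $O$, it is Lipschitz and has a limit in $S$ at $b'$, so maximality forces $b'=b$.

Choose $\rho>0$ with $B_{2\rho}(z)\subset O$. Let $M>0$ bound $\F(\xi,u(t))$ for $\xi\in B_{2\rho}(z)$ and a.e.\ $t$. Put $\tau:=\min\{\rho/M,b-a\}$ and, for an integer $N\ge1$, $s_i:=a+i\tau/N$. We define an $M$-Lipschitz arc $y_N$ on $[a,a+\tau]$ with $y_N(a)=z$.

Suppose $y_N$ is defined up to $s_i$. Then $y_N(s_i)\in B_\rho(z)$, so it has a nearest point $\xi_i$ in $S$, which lies in the compact set $S\cap B_{2\rho}(z)$. By (N1) and \eqref{ret}, the set
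\[
\{v\in\F(\xi_i,u(t)):\ \langle y_N(s_i)-\xi_i,v\rangle\le0\}
\]
is nonempty for every $t$. It depends measurably on $t$, because the support function $t\mapsto h(\xi_i,p,u(t))$ is Lebesgue measurable by the measurable projection theorem (see \cite[Chapter 14]{RW}). Let $\dot y_N$ be a measurable selection of it on $[s_i,s_{i+1}]$. On this interval,
\[
\operatorname{dist}(y_N(t),S)^2\le|y_N(t)-\xi_i|^2\le\operatorname{dist}(y_N(s_i),S)^2+(M\tau/N)^2 .
\]
By induction, $|y_N(t)-\xi_i|^2\le M^2\tau^2/N$ on $[s_i,s_{i+1}]$ for all $i<N$.

Along a subsequence, $y_N$ converges uniformly to an arc $x$ in $S\cap B_{2\rho}(z)$, and $\dot y_N\to\dot x$ weakly in $L^2$. For a.e.\ $t$ and each $\eps>0$, upper semicontinuity gives $\dot y_N(t)\in B_\eps(\F(x(t),u(t)))$ for large $N$. This set is closed and convex, so Mazur's lemma yields $\dot x(t)\in\F(x(t),u(t))$ a.e.
\end{proof}

\begin{theorem}\label{Tnec}
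Let \eqref{E} be strongly GAC or sample stabilizable to $\Ct$, with function $\beta$. Then it is trap-free, with any gain $\alpha\in\Kinf$ such that $\alpha(R)>\max\{R,\beta(R,0)\}$ for $R>0$.
\end{theorem}

\begin{proof}
Suppose that a trap $S$ in $O:=\Omega_{\alpha(R)}$ contains a point $z$ with $\dd(z)\le R$. Fix $0<r<\inf_S\dd$. In the first case consider the given strategy. In the second, consider the strategy which holds the value $K(x(t_k))$ for the time $\delta_0$ associated with $r$ and $R$.

Starting from $z$, choose at each step the solution given by Lemma \ref{Lviab}. The arc built in this way lies in $S$ and is the initial part of an outcome. By \eqref{KL} or \eqref{SS} it satisfies
\begin{equation}\label{contra}
r<\dd(x(t))\le\beta(R,t).
\end{equation}
It thus stays in the compact set $\Omega_{r,\beta(R,0)}\subset O$, so every step is completed within $S$. We obtain a whole outcome satisfying \eqref{contra}. It is defined on $[0,+\infty)$, by admissibility in the first case and because $t_k=k\delta_0$ in the second. This contradicts $\beta(R,t)\to0$.
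\end{proof}

\section{Lyapunov functions for trap-free systems}\label{s3}

\subsection{Chains of balls}
A \emph{patch} $P$ consists of a value $u_P\in U$ and an open ball $D_P$, with center $c_P$ and radius $\rho_P\le1$, whose closure lies in $\Omega$. Its \emph{bad set} is the compact set
\[
Z_P:=\{x\in\overline{D_P}:\ h(x,x-c_P,u_P)\ge0\}.
\]
At the other points of the ball, all velocities for $u_P$ decrease the distance to the center.

Let $G\subseteq O\subseteq\Omega$ be open. A \emph{chain over $G$ in $O$} is a finite, possibly empty, sequence of patches $P_1,\dots,P_N$ such that
\[
\overline{D_{P_l}}\subset O,\qquad Z_{P_l}\subset G\cup D_{P_1}\cup\dots\cup D_{P_{l-1}}\qquad(l=1,\dots,N).
\]
We say that the chain \emph{covers} the subsets of $G\cup D_{P_1}\cup\dots\cup D_{P_N}$. Let $E(G,O)$ be the open set of all points covered by some chain.

\begin{lemma}\label{Lchain}
Each compact subset of $E:=E(G,O)$ is covered by a single chain, and $S:=O\setminus E$ is retaining in $O$.
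\end{lemma}

\begin{proof}
A concatenation of chains is a chain, which proves the first claim.

Suppose that $h(x,-p,u)<0$ for some $x\in S$, $p\in N^P_S(x)$ and $u\in U$. Then $p\ne0$. Put $c:=x+tp$ and $\rho:=t|p|$. By (N1), for small $t>0$ we have $\rho<1$, $B_\rho(c)\subset O$ and $B_\rho(c)\cap S=\{x\}$.

For small $\eps\ge0$, let $P^\eps$ be the patch with center $c$, radius $\rho+\eps$ and control $u$. Since $x-c=-tp$, we have $x\notin Z_{P^0}$, and hence $Z_{P^0}\subset E$. The compact sets $Z_{P^\eps}$ decrease to $Z_{P^0}$ as $\eps\downarrow0$. So for some $\eps>0$ we have $Z_{P^\eps}\subset E$ and $B_{\rho+\eps}(c)\subset O$. Appending $P^\eps$ to a chain which covers $Z_{P^\eps}$ gives a chain which covers $x$. This contradicts $x\in S$.
\end{proof}

\subsection{Construction of the function and of the feedback}
A continuous function $W:\overline\Omega\to[0,+\infty)$ is \emph{positive definite} if it vanishes exactly on $\partial\Omega$, and \emph{proper} if its sublevel sets are compact. If it is both, there are $\alpha_1\le\alpha_2$ in $\Kinf$ with
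\begin{equation}\label{sandwich}
\alpha_1(\dd(x))\le W(x)\le\alpha_2(\dd(x))\qquad\forall x\in\Omega.
\end{equation}

\begin{theorem}\label{Tcon}
Let \eqref{E} be trap-free with gain $\alpha$, and let $\theta>1$. Then there are a locally Lipschitz, positive definite and proper $W:\overline\Omega\to[0,+\infty)$, a feedback $K:\Omega\to U$ and a continuous $\delta:\Omega\to(0,+\infty)$ with the following properties.
\begin{itemize}
\item[(a)] Near each point of $\Omega$, $W$ is the minimum of finitely many $C^\infty$ functions and $K$ takes finitely many values.
\item[(b)] $H(x,p)<-W(x)$ for all $x\in\Omega$ and $p\in\partial_LW(x)$.
\item[(c)] For $z\in\Omega$, every maximal solution from $z$ with the constant control $K(z)$ exists on $[0,\delta(z)]$ and satisfies $W(x(t))\le e^{-t}W(z)$ there.
\item[(d)] If $x,z\in\Omega$ and $W(x)\le W(z)$, then $\dd(x)<\alpha(\theta\,\dd(z))$.
\end{itemize}
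\end{theorem}

\begin{proof}
\emph{Step 1.} (One chain for each strip) For $i\in\Z$ set
\[
A_i:=\Omega_{\theta^i,\theta^{i+1}},\qquad G_i:=\Omega_{\theta^i},\qquad O_i:=\Omega_{\alpha(\theta^{i+1})}.
\]
By Lemma \ref{Lchain}, $O_i\setminus E(G_i,O_i)$ is retaining in $O_i$. Since $\dd\ge\theta^i$ on it, it is a trap, and so it does not meet $A_i$. As $A_i$ is a compact subset of $O_i$, it is covered by a chain $P_{i,1},\dots,P_{i,N_i}$ over $G_i$ in $O_i$.

Delete the patches whose ball lies in $G_i$. What remains is still a chain covering $A_i$, and on its closed balls
\[
\theta^i-2\le\dd<\alpha(\theta^{i+1}).
\]
Hence each compact subset of $\Omega$ meets only finitely many of the closed balls of all these chains. From now on $P$ ranges over their patches.

Let $D'_{i,l}$ be the open ball concentric with $D_{P_{i,l}}$, with radius multiplied by $\eta_i\in(0,1)$. By compactness, for $\eta_i$ close to $1$,
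\begin{equation}\label{core}
A_i\subset\bigcup_{l\le N_i}D'_{i,l},\qquad Z_{P_{i,l}}\subset G_i\cup\bigcup_{l'<l}D'_{i,l'}\quad(l\le N_i).
\end{equation}

\smallskip
\emph{Step 2.} (A first Lyapunov function) For $P=P_{i,l}$ define
\[
\varphi_P(x):=i+\frac1{N_i}\left(l-1+\frac{(1-\eta_i^2)\rho_P^2}{\rho_P^2-|x-c_P|^2}\right)\quad\text{for }x\in D_P,
\]
and $\varphi_P:=+\infty$ elsewhere. This function is continuous with values in $(-\infty,+\infty]$. It exceeds $i+(l-1)/N_i$ everywhere, and it is less than $i+l/N_i$ on $D'_{i,l}$. By Step 1, $V:=\min_P\varphi_P$ is finite and continuous on $\Omega$. Moreover, for $x\in\Omega$ and $i\in\Z$,
\begin{equation}\label{levels}
\dd(x)\le\theta^i\ \Longrightarrow\ V(x)<i\ \Longrightarrow\ \dd(x)<\alpha(\theta^i).
\end{equation}
Indeed, if $\dd(x)\le\theta^i$, then $x\in A_j$ for some $j<i$, and $V(x)<j+1$ by \eqref{core}. If $V(x)<i$, then $x$ lies in a ball of the $j$-th chain for some $j<i$, so $x\in O_j$.

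By \eqref{levels}, $V(x)\to-\infty$ as $\dd(x)\to0$, the sublevel sets of $V$ are bounded, and the sets $\{|V|\le v\}$ are compact.

Let $\Sigma_P:=\{x\in\Omega:\varphi_P(x)=V(x)\}$, a compact subset of $D_P$. Take $P=P_{i,l}$ and $x\in\Sigma_P$. Then $V(x)>i+(l-1)/N_i$, so $x$ belongs neither to $G_i$ nor to any $D'_{i,l'}$ with $l'<l$. By \eqref{core}, $x\notin Z_P$. Since $\nabla\varphi_P(x)$ is a positive multiple of $x-c_P$, we get
\[
h(x,\nabla\varphi_P(x),u_P)<0\qquad\forall x\in\Sigma_P.
\]
The left side is upper semicontinuous, so it is bounded away from $0$ on $\Sigma_P$. Each set $\{|V|\le v\}$ meets finitely many $\Sigma_P$. Therefore there are continuous functions $\kappa:\R\to(0,+\infty)$ and $L:\R\to[1,+\infty)$ such that, for all $P$ and $x\in\Sigma_P$,
\begin{equation}\label{cL}
h(x,\nabla\varphi_P(x),u_P)\le-\kappa(V(x)),\qquad|\nabla\varphi_P(x)|\le L(V(x)).
\end{equation}

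\smallskip
\emph{Step 3.} (Change of scale) We construct an increasing $C^\infty$ bijection $\psi:\R\to(0,+\infty)$ with
\begin{equation}\label{psi}
\kappa\psi'>\psi\ \text{ on }\R,\qquad L\psi'\le1\ \text{ on }(-\infty,-1].
\end{equation}
Take a smooth nonincreasing $q:\R\to[1,+\infty)$ such that $q(v)>1/\kappa(v)$ and $q(v)\ge\log L(v-1)$ for $v\le0$. Set
\[
Q(v):=\int_0^vq(w)\,dw,\qquad\psi_0(v):=\int_{-\infty}^ve^{Q(w)}\,dw.
\]
For $w\le v$ we have $Q(w)\le Q(v)-q(v)(v-w)$, whence $\psi_0'\ge q\psi_0$. For $v\le-1$ we have $\psi_0'(v)\le e^{-q(v+1)}\le1/L(v)$.

Now take a smooth $q_1\ge0$ which vanishes on $(-\infty,-1]$ and exceeds $1/\kappa$ on $[0,+\infty)$. Put $\psi(v):=\psi_0(v)\exp\int_{-1}^vq_1$. Then $\psi=\psi_0$ on $(-\infty,-1]$ and $\psi'/\psi\ge q+q_1\ge1$. So $\psi$ is onto $(0,+\infty)$ and satisfies \eqref{psi}.

\smallskip
\emph{Step 4.} (The function $W$) Put $W_P:=\psi\circ\varphi_P$ on $D_P$, $W:=\psi\circ V$ on $\Omega$, and $W:=0$ on $\Ct$. By \eqref{levels}, $W$ is continuous on $\R^n$, and it is positive definite and proper on $\overline\Omega$.

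Near $x\in\Omega$, $W$ is the minimum of the finitely many $W_P$ with $x\in\Sigma_P$. A proximal subgradient of $W$ at $y\in\Sigma_P$ is also one of $W_P$, so it equals $\nabla W_P(y)$. Hence
\[
\partial_LW(x)\subseteq\{\nabla W_P(x):\ x\in\Sigma_P\}.
\]
By \eqref{cL} and \eqref{psi},
\begin{equation}\label{dec}
h(x,\nabla W_P(x),u_P)<-W_P(x)\qquad\forall x\in\Sigma_P,
\end{equation}
and (b) follows.

The same inequalities give $|\nabla W_P|\le1$ on $\Sigma_P\cap\{V\le-1\}$. Since $\Omega_R\cap\{V\ge-1\}$ is relatively compact in $\Omega$, the local Lipschitz constants of $W$ are bounded on each $\Omega_R$. Splitting a segment at its first and last points in $\Ct$, if any, we see that $W$ is locally Lipschitz on $\R^n$.

To prove (d), choose $i$ with $\theta^{i-1}<\dd(z)\le\theta^i$. By \eqref{levels} we have $V(x)\le V(z)<i$, and so $\dd(x)<\alpha(\theta^i)\le\alpha(\theta\,\dd(z))$.

\smallskip
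\emph{Step 5.} (The feedback) For each $z\in\Omega$ choose $P$ with $z\in\Sigma_P$ and set $K(z):=u_P$. This completes (a).

If $\Sigma_P\ne\emptyset$, upper semicontinuity gives $\eps_P>0$ such that $B_{2\eps_P}(\Sigma_P)\subset D_P$ and the inequality in \eqref{dec} holds on $B_{2\eps_P}(\Sigma_P)$. Let $M_P>0$ bound $\F(\cdot,u_P)$ there. Any maximal solution from $z\in\Sigma_P$ with control $u_P$ exists and stays in this set for $t\le\eps_P/M_P$. For these times $\frac{d}{dt}W_P(x(t))\le-W_P(x(t))$ a.e., so
\[
W(x(t))\le W_P(x(t))\le e^{-t}W_P(z)=e^{-t}W(z).
\]
By local finiteness, there is a continuous $\delta>0$ on $\Omega$ with $\delta\le\eps_P/M_P$ on each $\Sigma_P$. This gives (c).
\end{proof}

\section{The Converse Lyapunov Theorem}\label{s4}

\subsection{Main result}
For continuous $f$, the following definition is that of \cite{LM}.

\begin{definition}[Control Lyapunov function]
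A \emph{CLF} for \eqref{E} is a locally Lipschitz, positive definite and proper function $W:\overline\Omega\to[0,+\infty)$ such that
\begin{equation}\label{CLF}
H(x,p)<-\gamma(W(x))\qquad\forall x\in\Omega,\ \forall p\in\partial_LW(x),
\end{equation}
for some continuous, strictly increasing $\gamma:(0,+\infty)\to(0,+\infty)$.
\end{definition}

\begin{theorem}[Converse Lyapunov Theorem]\label{main}
Let $U$ be closed, let $\Ct$ be closed with compact boundary, and assume {\bf (H0)}. Then the following statements are equivalent:
\begin{itemize}
\item[(i)] system \eqref{E} is strongly GAC to $\Ct$;
\item[(ii)] it is sample stabilizable to $\Ct$, in the sense of \eqref{SS};
\item[(iii)] it is trap-free;
\item[(iv)] it has a CLF;
\item[(v)] it has a CLF with $\gamma(r)=r$ which is locally on $\Omega$ a minimum of finitely many $C^\infty$ functions, and hence locally semiconcave on $\Omega$.
\end{itemize}
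They imply
\begin{itemize}
\item[(vi)] system \eqref{E} is GAC to $\Ct$.
\end{itemize}
If {\bf (Hu)} holds, all six statements are equivalent.
\end{theorem}

\begin{proof}
The claims about (vi) follow from Proposition \ref{Puniq}. Theorem \ref{Tnec} gives (i)$\Rightarrow$(iii) and (ii)$\Rightarrow$(iii). Theorem \ref{Tcon} gives (iii)$\Rightarrow$(v), and (v)$\Rightarrow$(iv) is trivial.

\smallskip
(iv)$\Rightarrow$(iii). Let $W$ be a CLF. With $\alpha_1,\alpha_2$ as in \eqref{sandwich}, set
\begin{equation}\label{beta}
\beta(R,t):=\alpha_1^{-1}\big(e^{-t}\alpha_2(R)\big)
\end{equation}
and $\alpha(R):=R+\beta(R,0)$. Suppose that a trap $S$ in $\Omega_{\alpha(R)}$ contains a point $z$ with $\dd(z)\le R$, and put $r:=\inf_S\dd$. The set $S\cap\{W\le W(z)\}$ is a closed subset of the compact set $\Omega_{r,\beta(R,0)}\subset\Omega_{\alpha(R)}$. Hence $W$ attains its minimum over $S$ at some $x$. By (N2) there is $p\in\partial_LW(x)$ with $-p\in N^L_S(x)$. Since \eqref{ret} extends to limiting normals, $H(x,p)\ge0$. This contradicts \eqref{CLF}.

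\smallskip
(iii)$\Rightarrow$(i). Take $W,K,\delta$ from Theorem \ref{Tcon}, and define $\beta$ by \eqref{beta}. Use the strategy which holds $K(x(t_k))$ for the time $\delta(x(t_k))$. By (c), every step is completed and
\begin{equation}\label{iter}
W(x(t))\le e^{-(t-t_k)}W(x(t_k))\qquad\forall k,\ \forall t\in[t_k,T_x).
\end{equation}
For $k=0$ this gives \eqref{KL}. If $T_x<+\infty$, then $\delta(x(t_k))\to0$, so the points $x(t_k)$ eventually leave every compact subset of $\Omega$. They lie in a sublevel set of $W$, so $W(x(t_k))\to0$. By \eqref{iter}, $\dd(x(t))\to0$ as $t\to T_x^-$, and the outcome is admissible.

\smallskip
(iii)$\Rightarrow$(ii). Keep the same $W,K,\delta,\beta$. Given $0<r<R$, let $\delta_0>0$ be a lower bound for $\delta$ on $\Omega_{r,\beta(R,0)}$. Consider a $\pi$-sampling trajectory with $\operatorname{diam}\pi\le\delta_0$ and $\dd(x(0))\le R$. As long as $\dd>r$, induction and (c) show that the sampling points lie in $\Omega_{r,\beta(R,0)}$ and that $W(x(t))\le e^{-t}W(x(0))$. This yields \eqref{SS}.
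\end{proof}

\begin{remark}\label{Rosg}
Hypothesis {\bf (Hu)} holds if for all compact sets $A\subset\Omega$ and $U_1\subseteq U$ one has
\[
\langle x-y,f(x,u)-f(y,u)\rangle\le|x-y|\,\omega(|x-y|)\qquad\forall x,y\in A,\ \forall u\in U_1,
\]
where the continuous modulus $\omega$, which may depend on $A$ and $U_1$, satisfies Osgood's condition $\int_0^1ds/\omega(s)=+\infty$. Indeed, this inequality passes to $\F$ on the interior of $A$, and Osgood's argument applies to the distance between two solutions. This covers all dynamics that are locally Lipschitz in $x$, locally uniformly in $u$, whatever their growth in $u$ or their behavior at $\partial\Ct$. It also covers log-Lipschitz terms and dry friction terms such as $\dot x_j=-\operatorname{sign}x_j+\cdots$.
\end{remark}

\subsection{Estimates for all times}
Assume that the system is trap-free with gain $\alpha$. Let $W,K,\delta$ be given by Theorem \ref{Tcon}, and let $\beta$ be as in \eqref{beta}. By (c) and (d), each sampling trajectory whose steps satisfy $t_{k+1}-t_k\le\delta(x(t_k))$ obeys
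\[
W(x(t))\le e^{-t}W(x(0)),\qquad\dd(x(t))<\alpha\big(\theta\,\dd(x(0))\big)\qquad\forall t\in[0,T_x).
\]
In view of Theorem \ref{Tnec}, the feedback thus nearly matches the overshoot of any strategy. For example, suppose {\bf (Hu)} holds and the system is GAC with a function $\beta_0$ such that $\beta_0(R,0)=MR$, $M\ge1$. Then for each $M'>M$ there is such a feedback with $\dd(x(t))\le M'\dd(x(0))$.

A bound on $f$ near the target gives a more explicit condition on the steps.

\begin{proposition}\label{Ppers}
In this setting, suppose that $|f(x,u)|\le\mu(u)$ on $\Omega_{R_0}\times U$, for some $R_0>0$ and $\mu:U\to[1,+\infty)$. For all $0<r<R$ there is $\delta_0>0$ such that every sampling trajectory with $\dd(x(0))\le R$ and
\[
(t_{k+1}-t_k)\,\mu\big(K(x(t_k))\big)\le\delta_0\quad\text{whenever }t_k<T_x
\]
is admissible and satisfies \eqref{PSS}. In particular, if $f$ is bounded on $\Omega_{R_0}\times U$, statements {\rm(i)--(v)} are equivalent to persistent sample stabilizability.
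\end{proposition}

\begin{proof}
Choose $r_1>0$ with $2r_1<R_0$ and $\beta(2r_1,0)\le r$. Then $2r_1<R$. Let $\delta_0\in(0,r_1]$ be a lower bound for $\delta$ on $\Omega_{r_1,\beta(R,0)}$. We prove by induction on the steps that
\[
W(x(t))\le\max\{e^{-t}W(x(0)),\alpha_2(2r_1)\},
\]
which implies \eqref{PSS}. If this holds at $t_k$, then $\dd(x(t_k))\le\beta(R,0)$.

If $\dd(x(t_k))\ge r_1$, then by (c) the step is completed and the inequality persists. If $\dd(x(t_k))<r_1$, the trajectory moves by at most $r_1$ during the step, so it stays in $\Omega_{2r_1}$ and the inequality persists again. In this second case the arc is Lipschitz, so it can cease to exist only by converging to a point of $\Ct$. This proves admissibility. For the last claim, take $\mu$ constant.
\end{proof}

\subsection{Perturbations and the impulsive extension}

\begin{corollary}\label{Ccomp}
Let $f$ satisfy {\bf (H0)} and statements {\rm(i)--(v)}. Let $g:\Omega\times U'\to\R^n$ satisfy {\bf (H0)}, with a closed control set $U'$. Then {\rm(i)--(v)} hold for $g$ in each of the following cases:
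\begin{itemize}
\item[(1)] $H_g(x,p)<0$ whenever $H_f(x,p)<0$;
\item[(2)] $U'=U$ and $|g(x,u)-f(x,u)|\le\eta(x)$ on $\Omega\times U$, where $\eta:\Omega\to(0,+\infty)$ is a suitable continuous function independent of $g$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (1), every trap for $g$ is a trap for $f$. In case (2), take $W$ as in (v), and choose $\eta$ with $\eta(x)|p|\le W(x)/2$ for all $p\in\partial_LW(x)$. Since $H_g(x,p)\le H_f(x,p)+\eta(x)|p|$, the function $W$ is a CLF for $g$.
\end{proof}

Now let $U$ be a closed cone and $\nu\in\Kinf$. The map
\[
\iota(u):=\frac1{1+\nu(|u|)}\Big(1,\ \nu(|u|)\frac u{|u|}\Big),\qquad\iota(0):=(1,0),
\]
sends $U$ onto $\UU:=\{(w_0,w)\in(0,+\infty)\times U:\ w_0+|w|=1\}$. A \emph{continuous impulsive extension} of $f$ is a continuous map $F:\overline\Omega\times\overline\UU\to\R^n$ such that
\[
f(x,u)=\big(1+\nu(|u|)\big)\,F(x,\iota(u))\qquad\forall(x,u)\in\Omega\times U.
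\]

\begin{corollary}\label{Cimp}
Let $F$ be a continuous impulsive extension of $f$. Statements {\rm(i)--(v)} for $f$, statements {\rm(i)--(v)} for $F$, and the persistent sample stabilizability of $F$ are all equivalent. If one of the two systems satisfies {\bf (Hu)}, then GAC of that system is equivalent to them too.
\end{corollary}

\begin{proof}
Since $\iota(U)$ is dense in $\overline\UU$, we have $H_F(x,p)<0$ if and only if $H_f(x,p)<0$. Also, $F$ is bounded on $\Omega_1\times\overline\UU$. Apply Theorem \ref{main}, Corollary \ref{Ccomp} and Proposition \ref{Ppers}.
\end{proof}

Under the hypotheses of \cite{LM} both systems satisfy {\bf (Hu)}. We thus recover the six equivalent properties listed there, with the sample stabilizability of $f$ understood as in \eqref{SS}. For $f$ itself, Proposition \ref{Ppers} gives \eqref{PSS} when the products $(t_{k+1}-t_k)(1+\nu(|K(x(t_k))|))$ are uniformly small.

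\section{Examples}\label{s5}

\subsection{Osgood's condition is sharp}\label{Ex1}
Let $\omega$ be a concave modulus on $[0,+\infty)$, positive on $(0,+\infty)$, with $\int_0^1ds/\omega(s)<+\infty$. Take $\Ct=(-\infty,0]\subset\R$ and
\[
f(x,u):=-\omega(|x-1|),\qquad T(z):=\int_0^z\frac{ds}{\omega(|s-1|)}.
\]
Then $f$ has modulus of continuity $\omega$. The relation $T(x(t))=T(z)-t$ defines a solution which decreases from $z$ to $0$ in time $T(z)$. So the system is GAC, with $\beta(R,t)=Re^{T(R)-t}$. However, $\{1\}$ is a trap in $\Omega_R$ for every $R>1$, and (i)--(v) fail.

Together with Remark \ref{Rosg}, this shows that GAC implies the existence of a CLF for all dynamics with a given concave modulus in $x$ exactly when that modulus satisfies Osgood's condition.

Note also that $T$ is continuous, positive definite and proper. It satisfies $H(x,p)=-1$ for all $x>0$ and $p\in\partial_PT(x)$, since $\partial_PT(1)=\emptyset$. So in (iv) a Lipschitz CLF cannot be replaced by a continuous one with proximal decrease.

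\subsection{GAC of the impulsive extension is not enough}
Take $\Ct=(-\infty,0]$, $U=[0,+\infty)$, $\nu(r)=r$ and
\[
f(x,u):=\frac{-u\,(x-1)^2}{\big((x-1)^2+(1+u)^{-1}\big)^{3/4}},\qquad F(x,w_0,w):=\frac{-w\,(x-1)^2}{\big((x-1)^2+w_0\big)^{3/4}},
\]
with $F:=0$ at $x=1$. The function $f$ is smooth. Since $|F|\le|x-1|^{1/2}$, $F$ is a continuous impulsive extension of $f$. We have $F(x,0,1)=-|x-1|^{1/2}$, so the extended system is GAC by the previous example. The original system is not, because $f(1,u)=0$ for all $u$ and its solutions are unique. Thus, in Corollary \ref{Cimp}, uniqueness for $f$ does not make GAC of $F$ sufficient.

\subsection{Persistent stabilization may be impossible}\label{Ex3}
Take $\Ct=\{0\}\subset\R^3$, $U=\R^2$ and
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1+x_1u_2-x_2u_1 .
\]
For $\nu(r)=r$ the impulsive extension is $F=(w_1,w_2,w_0+x_1w_2-x_2w_1)$, so all the hypotheses of \cite{LM} hold.

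Without the constant $1$, this is the nonholonomic integrator, which is GAC: move $(x_1,x_2)$ radially to $0$, and then cancel $x_3$ along a circle of radius $\sqrt{|x_3|/(2\pi)}$. Wherever the Hamiltonian of the integrator is negative, that of our system equals $-\infty$. By Theorem \ref{main} and Corollary \ref{Ccomp}, our system satisfies (i)--(vi).

Suppose it is persistently sample stabilizable, with data $K=(K_1,K_2)$ and $\beta$. During a step which starts at $z$, the velocity is the constant vector $(K(z),s(z))$, where
\[
s(z):=1+z_1K_2(z)-z_2K_1(z).
\]
Let $\delta_0$ correspond to $R=1$ and $r=1/2$. Consider a first step of length $\delta_0$ from a point $z$ with $0<|z|\le1$. If it reaches the origin, then $(z_1,z_2)$ is a multiple of $K(z)$, so $s(z)=1$. Otherwise \eqref{PSS} gives $\delta_0|K(z)|\le2+\beta(1,0)$. Hence there is $\rho\in(0,1)$ such that $s(z)\ge1/2$ whenever $0<|z|\le\rho$.

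Now take $R=1$ and $r=\rho$, and start from $(0,0,\eps)$ with $0<\eps\le\rho$ and $\beta(\eps,0)\le\rho$. For a fine partition, \eqref{PSS} keeps the trajectory in $B_\rho(0)$. Therefore $x_3(t)\ge\eps+t/2$ on $[0,T_x)$. Admissibility forces $T_x=+\infty$, which contradicts $|x(t)|\le\rho$.

\subsection{Compactness of $\partial\Ct$ cannot be omitted}
In $\R^4$, with $x=(s,a,b,y)$, take $\Ct=\{y\le0\}$, $U=\R^2$ and the locally Lipschitz system
\[
\dot s=-\lambda,\quad\ \dot a=\lambda\,(2|\sin b|-1)^+(e^{-s}-a)^+,\quad\ \dot b=\lambda u_2,\quad\ \dot y=(\lambda\ell-1)y,
\]
where
\[
\lambda:=(s^+)^2,\qquad\ell:=(1-|u_1a|)^++|u_2|+|\sin b|.
\]
We show that it is GAC, and that no locally Lipschitz $W$ on $\Omega$ satisfies both \eqref{sandwich} and $H(x,p)<0$ for all $x\in\Omega$, $p\in\partial_LW(x)$. Observe that
\[
y(t)=y(0)\,e^{J(t)-t},\qquad J(t):=\int_0^t\ell\,|\dot s|\,d\tau .
\]

\smallskip
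\emph{Step 1.} (GAC) If $s(0)\le0$, then $J\equiv0$. Otherwise, while $s$ decreases by one unit, apply $u_1=0$ and the constant $u_2\in[\pi,2\pi)$ which brings $b$ into $\pi\Z$. If $a=0$ at the end of this move, repeat it once, which makes $a>0$. From then on the control $(1/a,0)$ keeps $\ell=0$. Each move adds at most $2+2\pi$ to $J$, also when $s$ is too small for the move ever to be completed. So the system is GAC with $\beta(R,t)=e^{4+4\pi}Re^{-t}$.

\smallskip
\emph{Step 2.} (A Lyapunov function gives locally bounded controls) Suppose that $W$ exists. The graph of $\partial_LW$ over a compact set is compact. Hence there is a continuous $\sigma:\Omega\to(0,+\infty)$ such that, for all $x\in\Omega$ and $p\in\partial_LW(x)$, some $u$ with $|u|<\sigma(x)$ has $\langle p,f(x,u)\rangle<0$.

Fix $s_0>1$ and set $O:=\{x\in\Omega:W(x)<\alpha_2(1)+1\}$. Call a trajectory on a compact time interval \emph{good} if it starts at $(s_0,0,0,1)$, stays in $O$, and has $|u(t)|<\sigma(x(t))$ a.e. Put $Y:=\alpha_1^{-1}(\alpha_2(1)+1)$ and $J_0:=1+\log Y$. Since $1/s(t)=1/s_0+t$, as long as $s\ge1$ a good trajectory satisfies
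\begin{equation}\label{good}
t<1,\qquad e^{-1}\le y\le Y,\qquad|b|\le J\le J_0,\qquad0\le a\le e^{-s}.
\end{equation}

We claim that some good trajectory reaches $s=1$. If not, by \eqref{good} the closure $S$ of the union of all good trajectories is a compact subset of $\Omega$. Then $W$ attains its minimum over $S$ at some $\bar x$, and $\bar x\in O$. By (N2) there is $p\in\partial_LW(\bar x)$ with $-p\in N^L_S(\bar x)$. Choose $u$ with $|u|<\sigma(\bar x)$ and $\langle p,f(\bar x,u)\rangle<0$.

A good trajectory ending near $\bar x$ stays good when prolonged by the constant control $u$ for a short fixed time. By continuous dependence, the flow of $f(\cdot,u)$ keeps the points of $S$ near $\bar x$ in $S$ for small positive times. Thus $\langle p',f(x,u)\rangle\le0$ for all $x\in S$ near $\bar x$ and $p'\in N_S^P(x)$. In the limit $\langle-p,f(\bar x,u)\rangle\le0$, a contradiction. The claim is proved.

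\smallskip
\emph{Step 3.} (Contradiction) Let $\sigma_k$ be the maximum of $\sigma$ on
\[
[k,k+1]\times[0,1]\times[-J_0,J_0]\times[e^{-1},Y].
\]
It does not depend on $s_0$. Choose $k_0=1$ and $k_{j+1}\ge k_j+1$ with $\sigma_{k_j}e^{-k_{j+1}}\le1/2$. Take $s_0=k_N$, $N\ge1$, and a good trajectory which reaches $s=1$. We show that $J$ grows by at least $1/2$ while $s$ crosses each interval $[k_j,k_{j+1}]$, $j<N$.

If $a$ is constant there, then $a\le e^{-k_{j+1}}$ by \eqref{good}. So $|u_1a|\le1/2$ and $\ell\ge1/2$ for a.e.\ $s\in[k_j,k_j+1]$.

If $a$ is not constant, then $|\sin b|>1/2$ at some point of an interval $I\subseteq[k_j,k_{j+1}]$ of length one. Regarding $b$ as a function of $s$, we get
\[
\frac12<\max_I|\sin b|\le\int_I\big(|\sin b|+|u_2|\big)\,ds\le\int_I\ell\,ds .
\]
Thus $N/2\le J_0$ for every $N$, which is impossible.

\begin{thebibliography}{99}

\bibitem{AB99} F. Ancona, A. Bressan, \emph{Patchy vector fields and asymptotic stabilization}, ESAIM Control Optim. Calc. Var. 4 (1999), 445--471.

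\bibitem{AB07} F. Ancona, A. Bressan, \emph{Nearly time optimal stabilizing patchy feedbacks}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 24 (2007), 279--310.

\bibitem{Bo} J.-M. Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es}, Ann. Inst. Fourier 19 (1969), 277--304.

\bibitem{CLRS} F. H. Clarke, Yu. S. Ledyaev, L. Rifford, R. J. Stern, \emph{Feedback stabilization and Lyapunov functions}, SIAM J. Control Optim. 39 (2000), 25--48.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin, \emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans. Automat. Control 42 (1997), 1394--1407.

\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, \emph{Asymptotic stability and smooth Lyapunov functions}, J. Differential Equations 149 (1998), 69--114.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

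\bibitem{GPT} R. Goebel, C. Prieur, A. R. Teel, \emph{Smooth patchy control Lyapunov functions}, Automatica 45 (2009), 675--683.

\bibitem{KT04} C. M. Kellett, A. R. Teel, \emph{Weak converse Lyapunov theorems and control-Lyapunov functions}, SIAM J. Control Optim. 42 (2004), 1934--1959.

\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{Ku} J. Kurzweil, \emph{On the inversion of Ljapunov's second theorem on stability of motion}, Amer. Math. Soc. Transl. Ser. 2, 24 (1963), 19--77.

\bibitem{LM18} A. C. Lai, M. Motta, \emph{Stabilizability in optimal control}, arXiv:1811.12702.

\bibitem{LM} A. C. Lai, M. Motta, \emph{Converse Lyapunov theorems for control systems with unbounded controls}, arXiv:2109.04126.

\bibitem{LM23} A. C. Lai, M. Motta, \emph{A converse Lyapunov-type theorem for control systems with regulated cost}, arXiv:2305.19670.

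\bibitem{R00} L. Rifford, \emph{Existence of Lipschitz and semiconcave control-Lyapunov functions}, SIAM J. Control Optim. 39 (2000), 1043--1064.

\bibitem{R02} L. Rifford, \emph{Semiconcave control-Lyapunov functions and stabilizing feedbacks}, SIAM J. Control Optim. 41 (2002), 659--681.

\bibitem{R05} L. Rifford, \emph{Stratified semiconcave control-Lyapunov functions and the stabilization problem}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 22 (2005), 343--384.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{S83} E. D. Sontag, \emph{A Lyapunov-like characterization of asymptotic controllability}, SIAM J. Control Optim. 21 (1983), 462--471.

\bibitem{TP} A. R. Teel, L. Praly, \emph{A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions}, ESAIM Control Optim. Calc. Var. 5 (2000), 313--367.

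\end{thebibliography}

\end{document}
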